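# Polynomial least squares Monte Carlo in Brownian models: error bounds independent of the number of exercise dates

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $B$ be a $D$-dimensional Brownian motion starting at $0$. Fix $t_0>0$ and $T>0$, and put $X(t)=B_{t_0+t}$ for $t\in[0,T]$. For $N\ge1$ let $T_n=nT/N$, let $\nu_n$ be the law of $X(T_n)$, and let $P_nf(x)=E[f(x+B_{T/N})]$. Given a discounted payoff $g:[0,T]\times\mathbb R^D\to\mathbb R$, write $g_n=g(T_n,\cdot)$. The Bermudan value functions are
$$v_N=g_N,\qquad v_n=g_n\vee P_nv_{n+1}.$$
Thus $\int v_0\,d\nu_0$ is the price of a contract whose first exercise date lies a time $t_0$ ahead.

We study the method of Longstaff and Schwartz [8] in the form analysed by Kusuoka [6], with regression over the whole space. Let $V$ be the space of polynomials of total degree at most $K$, where $K\ge2$. Let $X_{n,\ell}$, $0\le n<N$, $1\le\ell\le L_n$, be independent copies of $X$. Put $H_N=1$. Once $H_{n+1},\dots,H_N$ are known, set
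$$\sigma_{n,\ell}=\min\{T_m;\ m>n,\ H_m(X_{n,\ell}(T_m))>0\},$$
choose $\tilde p_n\in V$ minimizing
$$\sum_{\ell=1}^{L_n}\big|g(\sigma_{n,\ell},X_{n,\ell}(\sigma_{n,\ell}))-\tilde p_n(X_{n,\ell}(T_n))\big|^2,$$
and put $H_n=g_n-\tilde p_n$. The value $U_n$ of the resulting rule is given by $U_N=g_N$ and
$$U_n=1_{\{H_n>0\}}\,g_n+1_{\{H_n\le0\}}\,P_nU_{n+1}.$$

Kusuoka showed that each date increases the $L^2$ error of $U_n$ by at most a sampling term plus
$$\rho_n=\inf_{\psi\in V}\|P_nU_{n+1}-\psi\|_{L^2(\nu_n)}.$$
This residual belongs to a function made by the algorithm itself, and it is not estimated in [6]. The function $U_{n+1}$ is random and in general discontinuous. The smoothing effect of $P_n$ gives only $\rho_n\le Ce^{-K/(CN)}$, which is useless when $K$ is much smaller than $N$.

We ask whether the algorithm keeps its own residual small when $K$ is fixed and $N$ is arbitrarily large, and whether its rule then stays close to optimal. The payoffs considered are as follows.

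**(A1)** $g=\max_{1\le i\le I}G_i$, where $G_i\in C^{1,2}([0,T]\times\mathbb R^D)$, and $G_i,\partial_tG_i,\nabla G_i,\nabla^2G_i$ grow at most exponentially in $|x|$, uniformly in $t$.

**(A2)** For some $c_0\ge0$ and all $i$, $\ (\partial_t+\frac12\Delta)G_i\le c_0(g-G_i)$.

**Remark 1** Consider Black–Scholes prices $S^j$ driven by $X$, with interest rate $r\ge0$ and dividend rates $r_j$. Let $\alpha_j\ge0$. The inequality $(\partial_t+\frac12\Delta)G\le-rG$ holds for $G=e^{-rt}(1-\sum\alpha_jS^j)$ if all $r_j\le r$, and for $G=e^{-rt}(\sum\alpha_jS^j-1)$ if all $r_j\ge r$. Since option payoffs are nonnegative, (A1) and (A2) hold for puts, basket puts and puts on the minimum in the first case. They hold for calls, basket calls and max-calls in the second case.

Theorem 5 answers both questions. Outside an event of probability at most $C_{K,m}\sum_nL_n^{-m}$, where $m\ge 1$ is arbitrary, we have
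$$\frac1N\sum_{n<N}\rho_n^2\le\frac C{K^2}\ \text{ under (A1)},\qquad \max_n\|v_n-U_n\|_{L^2(\nu_n)}\le\frac C{\log K}\ \text{ under (A1), (A2)}.$$
No constant depends on $N$. So the degree can be chosen from the required accuracy alone, and as $N\to\infty$ it suffices to use $N^\alpha$ paths per date, for any $\alpha>0$. Nothing is assumed about the exercise boundary.

Convergence for fixed $N$ is due to Clément, Lamberton and Protter [3]. Quantitative bounds were obtained by Egloff [4], Zanger [10, 11], and Bayer, Redmann and Schoenmakers [1], with constants that grow with $N$. For polynomial regression, the bound of [10] carries a factor $5^N$; its consequences for American options are discussed in [2]. We know of no earlier bound for this method with a global polynomial basis in which the degree is independent of $N$.

The main new step is Lemma 2, which shows that the distance between $U_n$ and the exact regression function is almost a Lyapunov function of the backward recursion. From it we derive a bound on second derivatives, which plays the role of smooth fit. We do not treat $t_0=0$, or regression restricted to in-the-money paths. We do not claim that the rate $1/\log K$ is optimal, and we do not track the growth of $C_{K,m}$ in $K$ (see [5] for that question).

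## 2 Preliminary Results

Assume (A1) throughout. We use the variables
$$y=\frac{x}{\sqrt{t_0+t}},\qquad s=\frac12\log\frac{t_0+T}{t_0+t},$$
and keep the same names for all functions. The dates become $0=s_N<\dots<s_0$, each $\nu_n$ becomes the standard Gaussian measure $\gamma$, and $V$ is unchanged. Moreover $P_n=Q_{h_n}$, where
$$h_n=s_n-s_{n+1},\qquad Q_s=e^{s\mathcal L},\qquad \mathcal L=\Delta-y\cdot\nabla .$$
The operator $\partial_s-\mathcal L$ corresponds to $-2(t_0+t)(\partial_t+\frac12\Delta)$.

Write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ when $p=2$. Let $\Pi_k$ be the orthogonal projection onto polynomials of degree at most $k$. It is the spectral projection of $-\mathcal L$ for $[0,k]$. Put
$$\mathcal D_n(f)=\|f\|^2-\|P_nf\|^2=2\int_0^{h_n}\|\nabla Q_af\|^2da,$$
$$\Gamma(y)=\sup_{s,i}\big(|G_i|+|\partial_sG_i|+|\nabla G_i|+|\mathcal LG_i|\big)(s,y).$$
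The letter $C$ denotes constants depending only on $T,t_0,I,\|\Gamma\|_4$, and on $c_0$ when (A2) is used. In particular $1/(CN)\le h_n\le C/N$.

Itô's formula and Doob's inequality bound the fourth moment of $\sup_t|g(t,X(t))|$ by $C$. Hence $v_n$, and the value of any stopping rule, have $L^4(\gamma)$ norm at most $C$. Duhamel's formula for each $G_i$, together with $g\ge G_i$, gives
$$g(s)-Q_{s-s'}g(s')\le\int_0^{s-s'}Q_a\Gamma\,da,\qquad s'<s.\tag{1}$$
Thus $\kappa_n=(g_n-P_ng_{n+1})^+$ satisfies $\|\kappa_n\|\le C/N$. In the same way $g(s)-Q_hg(s)\le\int_0^hQ_a\Gamma\,da$. Letting $h\downarrow0$, we obtain
$$\langle\nabla f,\nabla g(s)\rangle\le\langle f,\Gamma\rangle\qquad\text{for }0\le f\in H^1(\gamma).\tag{2}$$

In this section the rule is deterministic. Let $A_0,\dots,A_{N-1}$ be Borel sets, and let $U_n$ be the value of the rule that stops on these sets. Define
$$c_n=P_nU_{n+1},\qquad p_n=\Pi_Kc_n,\qquad b_n=c_n-p_n,$$
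$$z_n=c_n-U_n=1_{A_n}(c_n-g_n),\qquad e_n=U_n-p_n,\qquad d_n=(g_n-U_n)^+.$$
For $n=N$ we take $c_N=U_N=g_N$, so that $z_N=d_N=0$.

Let $\beta\ge0$ be a polynomial. We call the rule *$\beta$-accurate* if, for every $n<N$,
$$g_n\ge p_n-\beta\ \text{ on }A_n,\qquad g_n\le(p_n+\beta)\vee c_n\ \text{ off }A_n.$$
For such a rule and $n<N$,
$$z_n^++d_n=c_n\vee g_n-U_n\le|b_n|+\beta,\tag{3}$$
$$z_n^-+d_n=(g_n-c_n)^+\le P_nd_{n+1}+\kappa_n.\tag{4}$$

**Lemma 2** *Every $\beta$-accurate rule satisfies, for $n<N$,*
$$\begin{aligned}\|e_n\|^2+\|z_n^+\|^2+\tfrac14\mathcal D_n(e_{n+1})\le{}&\|e_{n+1}\|^2+2\|\kappa_n\|\big(\|e_{n+1}\|+\|\beta\|+\|\kappa_n\|\big)\\&+\tfrac32\mathcal D_n(\beta)+2\langle|z_n|,\beta+P_n\beta\rangle .\end{aligned}$$

**Proof.** Put $f=e_{n+1}-\beta$, $\alpha_\pm=P_nf^\pm+\kappa_n$ and $\xi=P_np_{n+1}-p_n$. Since $\xi\in V$, $b_n\perp V$ and $P_ne_{n+1}=b_n-\xi$,
$$\|b_n\|^2+\|\xi\|^2=\|e_{n+1}\|^2-\mathcal D_n(e_{n+1}).\tag{5}$$
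At every point,
$$g_{n+1}\le(p_{n+1}+\beta)\vee U_{n+1}=U_{n+1}+f^-=p_{n+1}+\beta+f^+.$$
Applying $P_n$, we find
$$g_n-c_n\le\alpha_-,\qquad g_n-p_n\le\xi+P_n\beta+\alpha_+.$$

Since $b_n=e_n+z_n$, we have $e_n^2+z_n^2=b_n^2-2z_ne_n$. A point with $z_n\ne0$ lies in $A_n$, and there $e_n=g_n-p_n$. If $z_n>0$, then $-2z_ne_n\le2z_n\beta$. If $z_n<0$, then $|z_n|\le\alpha_-$, and so
$$-2z_ne_n\le2|z_n|(\xi+P_n\beta+\alpha_+)\le z_n^2+\xi^2+2|z_n|P_n\beta+2\alpha_+\alpha_-.$$
Therefore, everywhere,
$$e_n^2+(z_n^+)^2\le b_n^2+\xi^2+2\alpha_+\alpha_-+2|z_n|(\beta+P_n\beta).\tag{6}$$
Finally,
$$4\langle P_nf^+,P_nf^-\rangle=\|P_n|f|\|^2-\|P_nf\|^2\le\mathcal D_n(f)\le\tfrac32\mathcal D_n(e_{n+1})+3\mathcal D_n(\beta).$$
The other terms of $2\langle\alpha_+,\alpha_-\rangle$ total at most $2\|\kappa_n\|(\|f\|+\|\kappa_n\|)$. Integrate (6) and use (5). ∎

From now on, $J=K\wedge N$ and $R=1-\Pi_J$.

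**Lemma 3** *There is $\epsilon_K>0$, independent of $N$, with the following property. For $\beta=\epsilon_K(1+|y|^2)^K$ we have $\|\beta\|\le1/K$, and every $\beta$-accurate rule satisfies*

*(1)* $\displaystyle\frac1N\sum_{n<N}\big(\|b_n\|^2+\|d_n\|^2\big)\le\frac C{K^2}$,

*(2)* $\displaystyle\max_n\|d_n\|^2+\sum_{n<N}\big(\|z_n\|^2+\mathcal D_n(d_{n+1})+\mathcal D_n(RU_{n+1})\big)\le\frac CJ$.

**Proof.** Let $\omega=(1+|y|^2)^K$. We write $C'$ for constants that may also depend on $K$ and $D$, but not on $N$ or the rule. Since $|\mathcal L\omega|\le C'\omega$, we have $|P_n\omega-\omega|\le C'\omega/N$. The norms $\|U_n\|$ and $\|d_n\|$ are at most $C$. Telescoping, and using (4) for the second sum, we get
$$\sum_n\langle z_n,\omega\rangle=\sum_n\langle P_nU_{n+1}-U_n,\omega\rangle\le C',\qquad\sum_n\langle z_n^-,\omega\rangle\le C'.$$
Hence $\sum_n\langle|z_n|,\omega+P_n\omega\rangle\le C'$. Also $\sum_n\mathcal D_n(\omega)\le C'$. Choose $\epsilon_K$ so that $\|\beta\|\le1/K$ and the last two terms in Lemma 2 sum over $n$ to at most $1/K$.

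Put
$$\bar\rho^2=\frac1N\sum_{n<N}\|b_n\|^2,\qquad\Sigma=\sum_{n<N}\big(\|z_n^+\|^2+\mathcal D_n(e_{n+1})\big).$$
We have $\|e_N\|^2\le\|\nabla g_N\|^2/K\le C/K$. By $e_n=b_n-z_n$, (3) and (4), we also have $N^{-1}\sum_{n\le N}\|e_n\|\le C(\bar\rho+1/J)$. Summing Lemma 2 therefore gives
$$\Sigma\le C(\bar\rho+1/J).$$
On the other hand, $b_n=P_n(1-\Pi_K)U_{n+1}$ and $(1-\Pi_K)U_{n+1}=(1-\Pi_K)e_{n+1}$. So
$$\mathcal D_n(e_{n+1})\ge\mathcal D_n((1-\Pi_K)U_{n+1})\ge(e^{2Kh_n}-1)\|b_n\|^2\ge\frac{K^2}{CNJ}\|b_n\|^2,\tag{7}$$
where we used $e^x-1\ge x+x^2/2$. It follows that $K^2\bar\rho^2\le CJ\Sigma\le C(K\bar\rho+1)$. Thus $\bar\rho\le C/K$ and $\Sigma\le C/J$. Together with (3), this proves part (1).

Squaring (4), we obtain
$$\|z_n^-\|^2+\|d_n\|^2+\mathcal D_n(d_{n+1})\le\|d_{n+1}\|^2+2\|\kappa_n\|\|d_{n+1}\|+\|\kappa_n\|^2 .$$
Summation and part (1) bound the terms of part (2) that involve $z_n^-$ and $d_n$. The terms $\|z_n^+\|^2$ are contained in $\Sigma$.

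If $J=K$, the remaining terms are bounded by (7). If $J=N$, then $\|RU_n\|\le e^{-1/C}\|RU_{n+1}\|+\|z_n\|$, whence
$$\sum_n\|RU_n\|^2\le C\Big(\|Rg_N\|^2+\sum_n\|z_n\|^2\Big)\le C/J.$$
This suffices because $\mathcal D_n(f)\le\|f\|^2$. ∎

The next lemma concerns functions that are nonnegative or nearly so. Part (1) is a Gaussian form of an inequality of Lions and Villani [7]. Part (2) is a quantitative version of the classical fact that second derivatives vanish almost everywhere on a level set.

**Lemma 4** *Let $J\ge1$ and $0\le w\in L^2(\gamma)$.*

*(1) If $a>0$ and $W=Q_aw$, then $|\nabla W|^2=\varphi W$ with $\varphi\ge0$ and $\|\varphi\|\le3\|\mathcal LW\|$.*

*(2) For every $\varepsilon>0$ there are positive numbers $\lambda$ and $C_\varepsilon$, depending only on $\varepsilon$, such that every polynomial $p$ of degree at most $J$ satisfies*
$$\|(\mathcal Lp-\lambda Jw)^+\|\le\varepsilon\|\mathcal Lp\|+C_\varepsilon J\|p-w\|.$$

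*(3) Let $f$ be in the domain of $\mathcal L$, and put $\Theta=\|\mathcal Lf\|+J\|f^-\|$. Then $|\nabla f|^2\le\varphi_1f^++\varphi_2$, where $\varphi_1,\varphi_2\ge0$, $\|\varphi_1\|\le6\Theta$ and $\|\varphi_2\|_1\le10\Theta^2/J$.*

**Proof.** (1) Suppose first that $w$ is bounded above and away from zero. Integration by parts gives
$$\|\varphi\|^2=\int\frac{|\nabla W|^2\mathcal LW+2\nabla^2W(\nabla W,\nabla W)}W\,d\gamma\le\|\varphi\|\big(\|\mathcal LW\|+2\|\nabla^2W\|\big).$$
With the Hilbert–Schmidt norm, $\|\nabla^2W\|^2=\|\mathcal LW\|^2-\|\nabla W\|^2$, which gives the bound. The general case follows by $L^2$ approximation and Fatou's lemma. For $w=0$ take $\varphi=0$.

(2) Let $\lambda>1$, $a=1/(\lambda^2J)$, $W=Q_aw$, $\delta=\|p-w\|$ and $\Xi=\|\mathcal Lp\|+\lambda^3J\delta$. Write $W=Q_ap+Q_a(w-p)$. The spectral theorem gives $\|\mathcal LW\|\le\Xi$, $\|\nabla\mathcal LW\|\le J^{1/2}\Xi$, and
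$$\|\mathcal LW-\mathcal Lp\|+\lambda J\|W-w\|\le2\lambda^{-1}\|\mathcal Lp\|+3\lambda^2J\delta.\tag{8}$$
For $\tau\in[\lambda^{1/2}J,\lambda J]$ we have
$$\begin{aligned}\|(\mathcal LW-\lambda JW)^+\|^2&\le\langle(\mathcal LW-\tau W)^+,\mathcal LW\rangle\\&=\int_{\{\mathcal LW>\tau W\}}\big(-\nabla\mathcal LW\cdot\nabla W+\tau\varphi W\big)\,d\gamma .\end{aligned}$$
On the domain of integration, $|\nabla W|^2\le\varphi\,\mathcal LW/\tau$. So the first term contributes at most $2\lambda^{-1/4}\Xi^2$.

Now average over $\tau$ with the measure $d\tau/\tau$, whose mass is $\frac12\log\lambda$. Since
$$\int_0^\infty W1_{\{\tau W<\mathcal LW\}}\,d\tau\le(\mathcal LW)^+,$$
the second term contributes at most $6\Xi^2/\log\lambda$. Combine this with (8) and take $\lambda$ large.

(3) Let $W=Q_{1/J}f^+=Q_{1/J}f+Q_{1/J}f^-$. Then $\|\mathcal LW\|\le\Theta$ and $\|W-f\|\le\Theta/J$, so $\|\nabla(W-f)\|^2\le2\Theta^2/J$. With $\varphi$ from part (1), take
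$$\varphi_1=2\varphi,\qquad\varphi_2=2\varphi|W-f|+2|\nabla(W-f)|^2.\qquad∎$$

## 3 Main Result

We return to the random rule of Section 1.

**Theorem 5** *Assume (A1). For each $K\ge2$ and $m\ge1$ there is a constant $C_{K,m}$, independent of $N$ and of the $L_n$, such that the following statements hold with probability at least $1-C_{K,m}\sum_{n<N}L_n^{-m}$.*

*(1)* $\displaystyle\frac1N\sum_{n<N}\ \inf_{\psi\in V}\|P_nU_{n+1}-\psi\|^2_{L^2(\nu_n)}\le\frac C{K^2}$.

*(2) If (A2) also holds, then* $\displaystyle\max_{0\le n\le N}\|v_n-U_n\|_{L^2(\nu_n)}\le\frac C{\log K}$.

*Here $C$ depends only on $T,t_0,I,\|\Gamma\|_4$, and in (2) on $c_0$.*

*If instead one set of $L\ge2$ paths is used at all dates, the same statements hold with probability at least $1-C_K(N\log L/L)^{1/2}$, where $C_K$ is independent of $N$ and $L$.*

**Proof.** *Step 1. The rule is $\beta$-accurate.* Let $\beta$ be as in Lemma 3, and let $\{\psi_k\}$ be the orthonormal Hermite basis of $V$. The normal equations at date $n$ involve the empirical means of $\psi_k\psi_{k'}$, and of $\psi_k$ times the cash flow. For given $H_{n+1},\dots,H_N$, the corresponding expectations are $\delta_{kk'}$ and $\langle\psi_k,c_n\rangle$. Since $\|c_n\|\le C$, there is $\epsilon'_K>0$, independent of $N$, such that $|\tilde p_n-p_n|\le\beta$ whenever all these means are within $\epsilon'_K$ of their expectations. If this happens at every date, the rule with $A_n=\{H_n>0\}$ is $\beta$-accurate.

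All the summands are dominated by one function of the path, which has moments of every order and does not depend on $n$, $N$ or the rule. With fresh paths, condition on the samples used at later dates, as in [6]. The Marcinkiewicz–Zygmund inequality of order $2m$ and Markov's inequality then bound the probability of failure at date $n$ by $C_{K,m}L_n^{-m}$.

With a single set of paths we use a counting argument of the kind used in [4, 11]; the tools are in [9]. The sets $\{g_n>\psi\}$, $\psi\in V$, form a class of Vapnik–Chervonenkis dimension at most $\dim V+1$. By Sauer's lemma, all possible rules produce at most $(L+1)^{N(\dim V+1)}$ patterns of decisions on $L$ given paths. Symmetrization and the maximal inequality for Rademacher sums bound the expected supremum of the deviations, over all dates and rules, by $C_K(N\log L/L)^{1/2}$. Markov's inequality gives the stated probability.

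From here on the rule is a fixed $\beta$-accurate one. Statement (1) follows from Lemma 3 (1), so we assume (A2) and prove (2). By (3),
$$0\le v_n-U_n\le P_n(v_{n+1}-U_{n+1})+|b_n|+\beta,$$
which is the recursion of [6]. Hence $\|v_n-U_n\|\le CN/K$, and this settles the case $N\le\sqrt K$. We may therefore assume $J\ge2\vee\sqrt K$, and it is enough to prove the bound $C/\log J$.

*Step 2. Smoothing the jumps in time.* For $s\in[s_{n+1},s_n)$ put
$$U(s)=Q_{s-s_{n+1}}U_{n+1},\qquad d(s)=Q_{s-s_{n+1}}d_{n+1},$$
and let $U(s_0)=U_0$, $d(s_0)=d_0$. Write $[f]^2=\int_0^{s_0}\|f(s)\|^2ds$ and $Y=U+d-g$. Lemma 3 and inequality (1) give
$$[\nabla RU]^2+[\nabla d]^2\le C/J,\qquad[RU]+[d]+[Y^-]+[(g-U)^+]\le C/J.\tag{9}$$

Let $\theta=\eta/J$, where $\eta\in(0,1/8]$ will be fixed in Step 3. Until then, $C$ does not depend on $\eta$. Define
$$Z_\pm(s)=\sum_{n:\,s_n\le s}e^{-(s-s_n)/\theta}Q_{s-s_n}z_n^\pm,\qquad q=U+Z_+-Z_-.$$
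The jumps cancel, so $q$ is continuous in $L^2(\gamma)$, and
$$q(0)=g_N,\qquad(\partial_s-\mathcal L)q=\mu,\qquad\text{where }\mu=(Z_--Z_+)/\theta.\tag{10}$$

The function $Z_-+d$ starts at $0$. By (4), its jump at $s_n$ is at most $\kappa_n$. Between dates it satisfies $(\partial_s-\mathcal L+\theta^{-1})(Z_-+d)=d/\theta$. Duhamel's formula and Young's inequality yield
$$[Z_-]\le[d]+C(\theta+1/N)\le C/J.\tag{11}$$

The function $Z_+$ records the losses from stopping too early. To control it, put $\bar q=\Pi_Jq$ and
$$M=\frac{[Z_+]}\theta,\qquad\mathcal I=\frac1\theta\int_0^{s_0}\langle Z_+,(U-g)^+\rangle\,ds,\qquad\Lambda=[\mathcal L\bar q].$$
These numbers are finite. Consider
$$\Psi=\langle Z_+,Y\rangle+\tfrac12\|Z_+\|^2.$$
Between dates,
$$\begin{aligned}\Psi'+\frac{\langle Z_+,Y\rangle+\|Z_+\|^2}\theta&=-2\langle\nabla Z_+,\nabla(U+d)\rangle-\|\nabla Z_+\|^2+\langle\nabla Z_+,\nabla g\rangle-\langle Z_+,\partial_sg\rangle\\&\le2\|Z_+\|\,\|\mathcal L\Pi_JU\|+\|\nabla(RU+d)\|^2+C\|Z_+\|.\end{aligned}$$
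Here we split $U=\Pi_JU+RU$ and used inequality (2).

At a date, $Y(s_n)=(U_n-g_n)^+$ vanishes on $A_n$. By (4), the jump of $Y$ is at most $\kappa_n-z_n^+$. So the jump of $\Psi$ is at most
$$\langle Z_+(s_n-),\kappa_n\rangle+\tfrac12\|z_n^+\|^2\le C\int_{s_{n+1}}^{s_n}\|Z_+\|\,ds+\tfrac12\|z_n^+\|^2,$$
because $\|Z_+\|$ is nonincreasing between dates.

We also have $\Psi(0)=0$, $\Psi(s_n)\ge\frac12\|Z_+(s_n)\|^2$ and $Y\ge(U-g)^+-Y^-$. Further,
$$[\mathcal L\Pi_JU]\le\Lambda+J[Z_+-Z_-]\le\Lambda+\eta M+C.$$
Integrating, and using (9) and Lemma 3 (2), we arrive at
$$\big(\mathcal I+\theta M^2\big)\vee\max_n\tfrac12\|Z_+(s_n)\|^2\le2\theta M(\Lambda+\eta M)+C(1+M)/J.\tag{12}$$
Multiply by $J$ and absorb the terms in $M$, using $\eta\le1/8$. This gives
$$J\mathcal I+\tfrac\eta4M^2\le4\eta\Lambda^2+C/\eta,\qquad M\le4\Lambda+C/\eta.\tag{13}$$

*Step 3. A bound on second derivatives.* Testing (10) against $-\mathcal L\bar q$ and using (11), we find
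$$\Lambda^2\le C+C\Lambda/\eta+\frac1\theta\int_0^{s_0}\langle Z_+,\mathcal L\bar q\rangle\,ds.\tag{14}$$
For each $s$ and $i$, apply Lemma 4 (2) with $\varepsilon=1/(16I)$ to $p=\bar q-\Pi_JG_i$ and $w=(U-G_i)^+$. By (9) and (11),
$$[p-w]\le[Z_+-Z_-]+[RU]+[RG_i]+[(g-U)^+]\le\theta M+C/J.$$
At each point, $(U-G_i)^+=(U-g)^+$ for at least one $i$. Adding the $I$ error terms from the lemma and the functions $|\mathcal L\Pi_JG_i|$, we obtain
$$\mathcal L\bar q\le\lambda J(U-g)^++\zeta,\qquad[\zeta]\le\Lambda/16+C(1+\eta M),$$
where $\lambda$ depends only on $I$. Since $Z_+\ge0$, (14) and (13) now give
$$\Lambda^2\le C+C\Lambda/\eta+\lambda J\mathcal I+M[\zeta]\le\big(\tfrac14+C\eta\big)\Lambda^2+C(1+\Lambda)/\eta .$$
Fix $\eta$ so small that the coefficient of $\Lambda^2$ on the right is at most $1/2$. Then $\Lambda\le C$ and $M\le C$. By (12),
$$\mathcal I+\max_n\|Z_+(s_n)\|^2\le C/J.$$

In particular $[\mu]\le C$. Since $g_N\in H^1(\gamma)$, the spectral theorem applied to (10) bounds $[\mathcal Lq]$ and $[\partial_sq]$. Note also that $\mu^-\le Z_+/\theta$ and $(q-g)^+\le(U-g)^++Z_+$. Hence
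$$[\mathcal Lq]+[\partial_sq]\le C,\qquad[(g-q)^+]\le\frac CJ,\qquad\int_0^{s_0}\langle\mu^-,(q-g)^+\rangle\,ds\le\frac CJ.\tag{15}$$

*Step 4. Construction of a supersolution.* We modify $q$ near each $G_i$ in turn, on separate scales. Let $\delta_i=J^{-1/2+i/(4I)}$ for $0\le i\le I$. For $1\le i\le I$, let $\chi_i$ be the $C^{1,1}$ function that vanishes on $(-\infty,\delta_{i-1}]$ and has
$$\chi_i''(x)=\frac{4I}{x\log J}\,1_{(\delta_{i-1},\delta_i)}(x).$$
Then $0\le\chi_i'\le1$, $\chi_i'=1$ on $[\delta_i,\infty)$, and $(x-\delta_i)^+\le\chi_i(x)\le x^+$. Define
$$q_0=q,\qquad x_i=q_{i-1}-G_i,\qquad q_i=G_i+\chi_i(x_i).$$
Since $G_i\vee(q_{i-1}-\delta_i)\le q_i\le G_i\vee q_{i-1}$, we have
$$g-I\delta_I\le q_I\le q\vee g,\qquad q-G_i\le x_i+I\delta_{i-1}.\tag{16}$$
The chain rule for Sobolev functions gives
$$(\partial_s-\mathcal L)q_i=\chi_i'(x_i)(\partial_s-\mathcal L)q_{i-1}+(1-\chi_i'(x_i))(\partial_s-\mathcal L)G_i-\chi_i''(x_i)|\nabla x_i|^2,$$
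and every term lies in $L^1(ds\times\gamma)$. By (A2), $(\partial_s-\mathcal L)G_i\ge-C(g-G_i)$. Iterating, we get
$$-(\partial_s-\mathcal L)q_I\le\mu^-\prod_i\chi_i'(x_i)+C\sum_i(1-\chi_i'(x_i))(g-G_i)+\sum_i\chi_i''(x_i)|\nabla x_i|^2.\tag{17}$$
We estimate the three terms on the right.

If the product is nonzero, then every $x_i$ exceeds $\delta_0$. So $q_i\le q_{i-1}$ for all $i$, and $q-g>\delta_0$. The first term is therefore at most $\mu^-(q-g)^+/\delta_0$. By (15), its $L^1(ds\times\gamma)$ norm is at most $CJ^{-1/2}$.

If $\chi_i'(x_i)<1$, then $x_i<\delta_i$, and (16) gives $g-G_i\le(g-q)^++(I+1)\delta_I$. So the second term has $L^1(ds\times\gamma)$ norm at most $CJ^{-1/4}$.

For the third term, note that $\nabla q_{i-1}$ is a convex combination of $\nabla q$ and of those $\nabla G_l$ with $l<i$ and $x_l<\delta_l$. Hence
$$|\nabla x_i|\le|\nabla(q-G_i)|+\sum_{l<i,\ x_l<\delta_l}|\nabla(q-G_l)|.$$
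Where $\chi_i''(x_i)\ne0$ we have $x_i>\delta_{i-1}$. By (16), $q-G_i$ and all the $q-G_l$ in this sum are then at most $(I+1)x_i$. Apply Lemma 4 (3) to the functions $q(s)-G_l(s)$, $1\le l\le I$, and add the resulting $\varphi_1$'s and $\varphi_2$'s. By (15) we obtain
$$\sum_i\chi_i''(x_i)|\nabla x_i|^2\le\frac{C\varphi_1}{\log J}+\frac{C\varphi_2}{\delta_0},\qquad[\varphi_1]\le C,\qquad\int_0^{s_0}\|\varphi_2\|_1\,ds\le\frac CJ .$$

Thus (17) becomes $(\partial_s-\mathcal L)q_I\ge-F_1-F_2$, where $F_1,F_2\ge0$ and
$$[F_1]\le C/\log J,\qquad\int_0^{s_0}\|F_2\|_1\,ds\le CJ^{-1/4}.$$
Set
$$\hat q(s)=q_I(s)+I\delta_I+\int_0^sQ_{s-a}(F_1+F_2)(a)\,da .$$
By (16), $\hat q(s_n)\ge g_n$. By Duhamel's formula, $\hat q(s_n)\ge P_n\hat q(s_{n+1})$. Backward induction gives $v_n\le\hat q(s_n)$.

Moreover, $q_I(s_n)\le U_n+Z_+(s_n)+d_n$ by (16), and $\|Z_+(s_n)\|+\|d_n\|\le CJ^{-1/2}$. Therefore $0\le v_n-U_n\le f_1+f_2$, where $f_1,f_2\ge0$, $\|f_1\|\le C/\log J$ and $\|f_2\|_1\le CJ^{-1/4}$. Hölder's inequality for $f_2\wedge(v_n-U_n)$ finally gives
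$$\|v_n-U_n\|\le\|f_1\|+\|f_2\|_1^{1/3}\|v_n-U_n\|_4^{2/3}\le C/\log J.\qquad∎$$

**Remark 6** (1) Suppose $g\ge0$. The rule that regresses on all paths but never exercises early where $g_n=0$ is also $\beta$-accurate on the event of Step 1. Theorem 5 applies to it unchanged.

(2) For the basket puts of Remark 1, $I=2$. If the initial basket value, the volatilities and the rates are bounded, then so is $\|\Gamma\|_4$. The constant $C$ is then independent of the dimension as well, although $C_{K,m}$ may depend on it.

(3) Steps 2–4 prove the error bound for every $\beta$-accurate rule, and (A2) cannot be dropped from that statement. For $g(t,x)=t$, stopping at once is $\beta$-accurate as soon as $T/N\le\epsilon_K$, and it loses $T$.

Let $u(0,x)$ denote the American value, that is, the supremum of $E[g(\tau,X(\tau))\mid X(0)=x]$ over all stopping times $\tau$ with values in $[0,T]$.

**Corollary 7** *Assume (A1) and (A2), and fix $K\ge2$ and $\alpha>0$. If fresh paths are used and $L_n\ge N^\alpha$ for all $n$, then*
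$$\limsup_{N\to\infty}E\big[\|u(0,\cdot)-U_0\|_{L^2(\nu_0)}\big]\le\frac C{\log K}.$$
*The same bound holds for a single set of $L$ paths, provided $N\log L/L\to0$.*

**Proof.** Take $m\ge1$ with $m\alpha>1$. In both cases the exceptional probability in Theorem 5 tends to $0$, and $\|v_0-U_0\|\le C$ always. Rounding a stopping time up to the next date shows that $\|u(0,\cdot)-v_0\|_{L^2(\nu_0)}$ is at most the $L^2$ norm of
$$\sup_{|t-t'|\le T/N}|g(t,X(t))-g(t',X(t'))|.$$
This tends to $0$ by dominated convergence. ∎
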